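\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\def\d{\mathrm{d}}
\def\Y{\mathcal{Y}}
\def\L{\mathcal{L}}
\def\P{\mathcal{P}}
\def\E{\mathbb{E}}
\def\mm{\mathbf{m}}
\def\nn{\mathbf{n}}
\def\ee{\mathbf{e}}
\def\oo{\mathbf{0}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}

\title{\bf Characterising conjugate hidden Markov measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask which time-evolving random measures share the conjugacy of the Fleming--Viot and Dawson--Watanabe diffusions, whose filters stay within mixtures of Dirichlet processes and of gamma random measures. We assume neither reversibility nor the existence of a dual process. A Dirichlet signal is conjugate if and only if its time reversal commutes with the projections onto finite partitions, and the mixtures are then automatically finite. The conjugate signals whose filter forgets one observed type at a time are in bijection with the finite measures on $[0,1]$, and the Fleming--Viot process is, up to its speed, the only conjugate Dirichlet signal with continuous projections. For gamma random measures we find all conjugate signals: they are the time reversals of branching processes with immigration whose two mechanisms satisfy $\Psi(s)=(\beta+s)\Phi(s)$. Both families have explicit filters, and apart from the two diffusions none of their members is reversible.
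\end{abstract}

\section{Introduction}

\subsection{Conjugate hidden Markov measures}

A hidden Markov measure consists of a measure-valued Markov process, the \emph{signal}, and of data sampled from its state at discrete times. The conditional law of the current state given the data is computed by alternating an update step, which is Bayes' formula, with a prediction step, which moves the posterior forward in time. A conjugate prior takes care of the update. The prediction depends on the dynamics, and usually leads out of the conjugate family.

Papaspiliopoulos, Ruggiero and Span\`o (2014, 2016), henceforth PRS, found two exceptions. If the signal is the Fleming--Viot (FV) process with parent independent mutation, prediction turns a posterior Dirichlet process into a finite mixture of posteriors based on subsamples. The Dawson--Watanabe (DW) process with immigration does the same for gamma random measures. Their proof uses three properties of these signals: they are reversible, their transitions commute with projections onto finite partitions, and the projections are dual to death processes. Here we study the converse question. \emph{What does conjugacy itself force on a signal, and which other signals have it?}

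The subsequent literature gives sufficient conditions and further examples. The duality method of Papaspiliopoulos and Ruggiero (2014) has been extended to smoothing and to more general discrete duals (Kon Kam King et al., 2021, 2024), and developed for the FV and DW models by Ascolani et al.\ (2021, 2023) and for two-parameter Poisson--Dirichlet diffusions by Dalla Pria et al.\ (2025). Closest to our question, Judd and Span\`o (2026) obtain conjugate Dirichlet signals with jumps by subordinating the Wright--Fisher diffusion. All these signals are reversible. So are the couplings with polynomial eigenfunctions studied by Griffiths and Span\`o (2013) and Span\`o and Lijoi (2016).

We give necessary and sufficient conditions, and they show that reversibility is incidental. Theorem \ref{thm:char} states that a Dirichlet signal is conjugate exactly when projection commutes with propagation \emph{backward} in time. This leads to a new family of signals, in which a type is selected according to its frequency and loses a prescribed amount of mass. The family is indexed by a finite measure $\Lambda$ on $[0,1]$, with $\Lambda=\delta_0$ giving the FV process, and Theorem \ref{thm:exist} computes its prediction operator. Theorem \ref{thm:class} shows that there is no other conjugate signal which, like the FV process, forgets one type at a time. Corollary \ref{cor:cont} singles out the FV process by continuity. In the gamma case no side condition is needed: Theorem \ref{thm:gamma} lists all conjugate signals and their prediction operators.

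Several ingredients are known. Passing to the time reversal in the absence of reversibility is an idea already discussed by Papaspiliopoulos and Ruggiero (2014). The representation in Theorem \ref{thm:char} is a version, with immigration, of the paintbox of Kingman (1978) and of the bridges of Kallenberg (1973) and Bertoin and Le Gall (2003), and we extract it by the compactness argument usual in that theory. The time reversals of our signals belong to familiar classes. These are the generalised FV processes with immigration of Foucart (2011), built on the coalescents of Pitman (1999) and Sagitov (1999) and here given random immigrant types, and the branching processes of Kawazu and Watanabe (1971). Stationary laws and reversibility of the latter are studied by Keller-Ressel and Mijatovi\'c (2012) and Handa (2012). To our knowledge, the necessity results and the filters for the two families are new. One extreme member of each family has antecedents, which we indicate below.

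\subsection{Notations}\label{sec:not}

The type space $\Y$ is Polish and $\alpha=\theta P_0$, where $\theta>0$ and $P_0$ is a \emph{nonatomic} probability measure. We write $\Pi_\alpha$ for the law of the Dirichlet process and $\Gamma^\beta_\alpha$ for that of the gamma random measure with shape $\alpha$ and rate $\beta>0$. For a measure $x$ we put $x(f)=\int f\,\d x$, denote by $x|_A$ its restriction to $A$, and let $x(\P)=(x(A_1),\dots,x(A_K))$ for a partition $\P=(A_1,\dots,A_K)$. A sample has distinct values $y_1^*,\dots,y_k^*$ with multiplicities $\mm=(m_1,\dots,m_k)$, and
\[
|\mm|=\sum_i m_i,\qquad \alpha+\mm:=\alpha+\sum_i m_i\delta_{y_i^*}.
\]
Vectors are ordered coordinatewise, $\ee_i$ is the $i$th unit vector, and $(a)_n=a(a+1)\cdots(a+n-1)$.

Our statements are invariant under Borel isomorphisms of $(\Y,P_0)$. In the proofs we therefore take $\Y=\{0,1\}^{\mathbb N}$ with the fair coin-tossing measure (Kechris, 1995, Theorem 17.41). Then $\Y$ is compact, and nonempty clopen sets have positive measure. A \emph{clopen partition} is a finite partition into such sets. A \emph{polynomial} in $x$ is a polynomial in $x(\P)$ for some clopen partition $\P$.

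\section{Conjugate filtering and time reversal}\label{sec:frame}

Let $\pi$ be $\Pi_\alpha$ or $\Gamma^\beta_\alpha$. By a \emph{signal} we mean a stationary Markov process $(X_t)_{t\in\mathbb R}$, continuous in probability, with marginal law $\pi$. Its time reversal is also stationary and Markov, with semigroup
\[
T_tF(x)=\E[F(X_0)\mid X_t=x],\qquad t\ge0.
\]
This is a strongly continuous semigroup of $\pi$-preserving Markov operators on $L^2(\pi)$. Conversely, by Kolmogorov's extension theorem, every such semigroup determines a signal, unique in law.

If data $D$ are sampled from $X_0$, the prediction operator $\psi_t$ maps $\L(X_0\mid D)$ to $\L(X_t\mid D)$. Identities involving $\psi_t$ are understood to hold for almost every $D$. When the posterior has a density $h$ with respect to $\pi$, one has $\psi_t(h\pi)=(T_th)\pi$, which explains the role of the time reversal. Our posteriors are singular with respect to $\pi$, so we work with joint laws instead. Conjugacy is defined for a pair of random measures with common marginal $\pi$, read as the present and the future state.

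\begin{itemize}
\item \emph{Dirichlet case.} Given $(X,X')$, let $Y_1,Y_2,\dots$ be i.i.d.\ from $X$. The pair is \emph{conjugate} if, for every $n$, $\L(X'\mid Y_{1:n})$ is almost surely a mixture of laws $\Pi_{\alpha+\gamma}$, with $\gamma$ a finite measure carried by $\{Y_1,\dots,Y_n\}$.
\item \emph{Gamma case.} Given $(Z,Z')$, let $N^s$ be a Poisson process with intensity $sZ$. The pair is \emph{conjugate} if for every $s>0$ there is a number $S(s)>-\beta$ such that $\L(Z'\mid N^s)$ is almost surely a mixture of laws $\Gamma^{\beta+S(s)}_{\alpha+\gamma}$, with $\gamma$ a finite measure carried by the points of $N^s$.
\end{itemize}

A signal is conjugate if the pair formed by its states at times $0$ and $t$ is conjugate for every $t>0$. This asks for less than PRS prove. The mixture may be infinite, it may depend on the observed values in any way, and the masses of $\gamma$ need be neither integers nor bounded by the observed multiplicities.

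\section{Filtering Dirichlet signals}

\subsection{The static model: Dirichlet process}

We use three classical properties of $X\sim\Pi_\alpha$ (Ferguson, 1973; Antoniak, 1974).
\begin{itemize}
\item \emph{Conjugacy}: given a sample with multiplicities $\mm$, the law of $X$ is $\Pi_{\alpha+\mm}$.
\item \emph{Neutrality}: if $\alpha(A)>0$, then $X|_A/X(A)$ has law $\Pi_{\alpha|_A}$ and is independent of $X|_{A^c}$. This holds also for parameter measures with atoms.
\item \emph{Ewens' formula}: the ties in a sample form a given set partition, with block sizes $m_1,\dots,m_k$, with probability
\[
e(\mm)=\frac{\theta^k}{(\theta)_{|\mm|}}\prod_{i=1}^k(m_i-1)!,
\]
and given the partition the distinct values are i.i.d.\ from $P_0$. Zero entries of $\mm$ are dropped when evaluating $e$.
\end{itemize}

\subsection{Conjugacy and backward projection}

The first result describes all conjugate pairs.

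\begin{theorem}\label{thm:char}
Let $X$ and $X'$ both have law $\Pi_\alpha$. The following are equivalent.
\begin{enumerate}
\item[(a)] The pair $(X,X')$ is conjugate.
\item[(b)] For every $n$, if $Y_{1:n}$ has multiplicities $\mm$, then almost surely
\begin{equation}\label{eq:mix}
\L(X'\mid Y_{1:n})=\sum_{\oo\le\nn\le\mm}p_{\mm,\nn}\,\Pi_{\alpha+\nn},
\end{equation}
with probability weights that may depend on the observed values.
\item[(c)] For every finite Borel partition $\P$, $\L(X(\P)\mid X')=\L(X(\P)\mid X'(\P))$.
\item[(d)] The pair can be realised as
\begin{equation}\label{eq:paint}
X=w_0X'+\sum_{i\ge1}w_i\delta_{\xi_i}+\eta,
\end{equation}
where, given $X'$, the $\xi_i$ are i.i.d.\ from $X'$, and where the random weights $w_i\ge0$ and the random measure $\eta$ are jointly independent of $(X',\xi_1,\xi_2,\dots)$ and satisfy $\sum_{i\ge0}w_i+\eta(\Y)=1$.
\end{enumerate}
\end{theorem}

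\begin{proof}
Clearly (b) implies (a).

\emph{(a) implies (c).} For $\alpha(A)>0$ put $W_A=X'|_A/X'(A)$. Suppose that all observations fall outside $A$. Then every component of $\L(X'\mid Y_{1:n})$ has $\gamma(A)=0$, so under it $W_A$ has law $\Pi_{\alpha|_A}$ and is independent of $X'|_{A^c}$. Take $B_1,\dots,B_n\subset A^c$ and integrate over the event $\{Y_i\in B_i,\ i\le n\}$. For bounded $G$ and $H$ we get
\[
\E\Big[\prod_{i=1}^nX(B_i)\,G(X'|_{A^c})\,H(W_A)\Big]
=\E\Big[\prod_{i=1}^nX(B_i)\,G(X'|_{A^c})\Big]\,\E[H(W_A)].
\]
This holds for $n=0$ as well. Since bounded variables are determined by their mixed moments, $W_A$ is independent of $(X|_{A^c},X'|_{A^c})$.

Let $\P=(A_1,\dots,A_K)$, and discard $\alpha$-null cells. For each $j$, the vectors $X(\P)$, $X'(\P)$ and the measures $W_{A_i}$, $i\ne j$, are functions of the restrictions of $X$ and $X'$ to $A_j^c$, because the total masses equal one. Hence $(X(\P),X'(\P)),W_{A_1},\dots,W_{A_K}$ are independent. As $X'=\sum_jX'(A_j)W_{A_j}$, (c) follows.

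\emph{(c) implies (d).} Lemma \ref{lem:ext} in the Appendix provides a version $R(x,\cdot)$ of $\L(X\mid X'=x)$ which is defined and weakly continuous at every probability measure $x$, and has two properties:
\begin{enumerate}
\item[(R1)] if $x$ and $\tilde x$ agree outside a finite set $D$, then $X|_{D^c}$ has the same law under $R(x,\cdot)$ and $R(\tilde x,\cdot)$;
\item[(R2)] if $x(\{z\})=0$, then $X(\{z\})=0$ almost surely under $R(x,\cdot)$.
\end{enumerate}
Take distinct $z_1,\dots,z_N$ and $x=N^{-1}\sum_j\delta_{z_j}$. Under $R(x,\cdot)$ write
\begin{equation}\label{eq:finiteN}
X=\sum_{j=1}^NV^N_j\delta_{z_j}+\eta^N,\qquad V_j^N=X(\{z_j\}).
\end{equation}
Move $z_1$ to an unoccupied point $z_1'$, and let $D=\{z_1,z_1'\}$. By (R2), both before and after the move, $X|_{D^c}=\sum_{j\ge2}V_j^N\delta_{z_j}+\eta^N$. This restriction determines $(V^N,\eta^N)$, the weight $V_1^N$ being the missing mass. By (R1) the law of $(V^N,\eta^N)$ is unchanged. Any two tuples of distinct points are connected by moves of this kind, so this law does not depend on $(z_j)$. By continuity, the right-hand side of the first equation in \eqref{eq:finiteN} has law $R(N^{-1}\sum_j\delta_{z_j},\cdot)$ also when the $z_j$ are not distinct.

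Now fix any $x$, and take for $z_j$ i.i.d.\ draws $\xi_j$ from $x$, independent of $(V^N,\eta^N)$. By the law of large numbers and continuity, the law of $\sum_jV^N_j\delta_{\xi_j}+\eta^N$ tends to $R(x,\cdot)$. We may rank the $V^N_j$ decreasingly and pad them with zeros. By compactness, along a subsequence not depending on $x$, $((V_j^N)_{j\ge1},\eta^N)$ converges in law, for the product and weak topologies, to some $((w_j)_{j\ge1},\eta)$. Put $w_0=1-\eta(\Y)-\sum_{j\ge1}w_j\ge0$. For $|f|\le1$,
\[
\E\Big[\Big(\sum_{j>k}V_j^N\big(f(\xi_j)-x(f)\big)\Big)^2\Big]\le\E\sum_{j>k}(V_j^N)^2\le\frac1k,
\]
and the same holds with $w_j$ in place of $V_j^N$. Replacing $\delta_{\xi_j}$ by $x$ for $j>k$ yields a continuous function of $(V_1^N,\dots,V_k^N,\eta^N)$. Letting $N\to\infty$ and then $k\to\infty$ shows that $R(x,\cdot)$ is the law of $w_0x+\sum_jw_j\delta_{\xi_j}+\eta$.

\emph{(d) implies (b).} Given $(w,\eta)$, let each observation independently choose a source. With probability $w_0$ it is a new draw from $X'$, with probability $w_i$ it equals $\xi_i$, and with probability $\eta(\Y)$ it is drawn from $\eta/\eta(\Y)$. Call \emph{ancestors} the draws from $X'$ that are used, each $\xi_i$ being counted once. The sources, the values drawn from $\eta$, and $(w,\eta)$ are jointly independent of $X'$. Given them, the ancestors are a sample of known size from $X'$. Given also the values of the ancestors, $X'$ therefore has law $\Pi_{\alpha+\nn}$, where $n_i$ counts the ancestors with value $y_i^*$. Different ancestors account for disjoint nonempty sets of observations, so $\nn\le\mm$. Conditioning on $Y_{1:n}$ alone gives \eqref{eq:mix}.
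\end{proof}

The laws on the right of \eqref{eq:mix} are linearly independent. Indeed, those with different supports of $\nn$ are mutually singular, and those with the same support have distinct monomials as relative densities. Thus $p_{\mm,\cdot}$ is unique, and is the conditional law of the ancestral multiplicities.

\subsection{The signal: Fleming--Viot processes with culling}

For $b\in(0,1]$, define the \emph{culling kernel} $C_b$ as follows. From the state $x$, draw $y\sim x$ and move to
\[
x'=\frac{x-u\,\delta_y}{1-u},\qquad u=\min\{b,x(\{y\})\}.
\]
The selected type loses mass $b$, or all its mass if it has less. The extreme case $C_1$ is size-biased deletion. It was used at the level of partitions by Caron et al.\ (2007), and its time reversal is the chain of Feigin and Tweedie (1989). Below, $B_b(p,q)$ is the probability that a $\mathrm{Beta}(p,q)$ variable is at most $b$.

\begin{lemma}\label{lem:cull}
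Let $X\sim\Pi_\alpha$ and $X'\mid X\sim C_b(X,\cdot)$. Then $X'\sim\Pi_\alpha$, and the pair can be realised as
\begin{equation}\label{eq:back}
X=\begin{cases}(1-b)X'+b\,\delta_\xi,&V>b,\\ (1-V)X'+V\delta_\zeta,&V\le b,\end{cases}
\end{equation}
where $\xi\mid X'\sim X'$, and $V\sim\mathrm{Beta}(1,\theta)$, $\zeta\sim P_0$ and $(X',\xi)$ are independent. Hence \eqref{eq:mix} holds. With $a=\theta+|\mm|$, its only nonzero weights for $\nn\neq\mm$ are
\begin{equation}\label{eq:c}
c_{\mm,\mm-r\ee_i}(b)=\frac{m_i}{a}\times
\begin{cases}\dbinom{a}{r+1}b^{r+1}(1-b)^{a-r-1},&1\le r<m_i,\\[3mm]
B_b(m_i+1,\,a-m_i),&r=m_i.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Given the selected type $Y$, the law of $X$ is $\Pi_{\alpha+\delta_Y}$. So $X=V\delta_Y+(1-V)\tilde X$ with independent $Y\sim P_0$, $V\sim\mathrm{Beta}(1,\theta)$ and $\tilde X\sim\Pi_\alpha$, and $X(\{Y\})=V$ almost surely. If $V\le b$, then $X'=\tilde X$. If $V>b$, then $X'=V'\delta_Y+(1-V')\tilde X$ with $V'=(V-b)/(1-b)$. Conditionally on $V>b$, the variable $V'$ is again $\mathrm{Beta}(1,\theta)$, so that $X'\sim\Pi_\alpha$ and $Y$ is a draw from $X'$. This proves \eqref{eq:back}.

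Fix a set partition with block sizes $\mm$, and let $n=|\mm|$. For $r<m_i$, the ancestral multiplicities are $\mm-r\ee_i$ when $V>b$ and exactly $r+1$ observations, all in block $i$, choose $\xi$. Jointly with the partition, this has probability
\[
(1-b)^\theta\binom{m_i}{r+1}b^{r+1}(1-b)^{n-r-1}e(\mm-r\ee_i).
\]
They are $\mm-m_i\ee_i$ when $V\le b$ and exactly the observations in block $i$ choose $\zeta$, which has joint probability
\[
e(\mm-m_i\ee_i)\int_0^b\theta(1-v)^{\theta-1}v^{m_i}(1-v)^{n-m_i}\,\d v.
\]
In all other cases they equal $\mm$. In every case the distinct values are i.i.d.\ from $P_0$. Division by $e(\mm)$ gives \eqref{eq:c}.
\end{proof}

Each function $b^{-2}c_{\mm,\nn}(b)$, $\nn\ne\mm$, extends continuously to $[0,1]$. For a finite measure $\Lambda$ on $[0,1]$, define
\begin{equation}\label{eq:q}
q_{\mm,\nn}=\int_{[0,1]}b^{-2}c_{\mm,\nn}(b)\,\Lambda(\d b),\qquad\nn\ne\mm,
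\end{equation}
and let $p_{\mm,\nn}(t)$ be the transition probabilities of the decreasing Markov chain with these rates. When $\Lambda=\delta_0$, the only jumps are $\mm\to\mm-\ee_i$, at rate $m_i(\theta+|\mm|-1)/2$. This is the death process of PRS.

We also need a class of backward generators. Write a polynomial as $F(x)=\int f\,\d x^{\otimes n}$ with $f$ locally constant. For $J\subset\{1,\dots,n\}$, let $F_J^y(x)$ be the same integral with all the arguments of $f$ in $J$ set to $y$. Given finite measures $\mu$ on $[0,1]$ and $\kappa$ on $[0,1]\times\Y$, put
\begin{equation}\label{eq:L}
LF(x)=\sum_{|J|\ge2}\mu_{n,|J|}\int[F^y_J(x)-F(x)]\,x(\d y)+\sum_{|J|\ge1}\int[F_J^y(x)-F(x)]\,\kappa_{n,|J|}(\d y),
\end{equation}
where
\[
\mu_{n,j}=\int b^{j-2}(1-b)^{n-j}\mu(\d b),\qquad
\kappa_{n,j}(\d y)=\int_{[0,1]} v^{j-1}(1-v)^{n-j}\kappa(\d v,\d y).
\]
The operator $L$ preserves the finite dimensional space of polynomials of degree at most $n$ in $x(\P)$. We denote it by $L_\Lambda$ when $\mu=\mu_\Lambda$ and $\kappa=\kappa_\Lambda\otimes P_0$, with
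\begin{equation}\label{eq:mukappa}
\begin{split}
\mu_\Lambda(\d b)&=(1-b)^\theta\Lambda(\d b),\\
\kappa_\Lambda(\d v)&=\frac\theta2\Lambda(\{0\})\,\delta_0(\d v)+\theta v(1-v)^{\theta-1}\Big(\int_{[v,1]}b^{-2}\Lambda(\d b)\Big)\d v.
\end{split}
\end{equation}

\subsection{Filtering Fleming--Viot processes with culling}

The next theorem constructs the signal that applies $C_b$ at rate $b^{-2}\Lambda(\d b)$, possibly infinite, and gives its prediction step.

\begin{theorem}\label{thm:exist}
For every finite measure $\Lambda$ on $[0,1]$ there is a signal with marginal $\Pi_\alpha$, which we call the $\Lambda$-signal, such that $T_t=e^{tL_\Lambda}$ on polynomials. It satisfies
\begin{equation}\label{eq:pred}
\psi_t(\Pi_{\alpha+\mm})=\sum_{\oo\le\nn\le\mm}p_{\mm,\nn}(t)\,\Pi_{\alpha+\nn}.
\end{equation}
If $\Lambda=\sigma\delta_0$, it is the FV process run at speed $\sigma\ge0$. Otherwise it is not reversible.
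\end{theorem}

\begin{proof}
Suppose first that $\Lambda$ vanishes near $0$. Start from $\Pi_\alpha$ and apply $C_b$ at the points $(t,b)$ of a Poisson process with intensity $\d t\,b^{-2}\Lambda(\d b)$. By Lemma \ref{lem:cull} the result is stationary. Expanding \eqref{eq:back} in $\int f\,\d X^{\otimes n}$ shows that its backward generator is $L_\Lambda$. Iterating \eqref{eq:c} over the Poisson points gives \eqref{eq:pred}.

A general $\Lambda$ is a weak limit of such measures. The rates \eqref{eq:q} and the measure $\mu_\Lambda$ depend continuously on $\Lambda$. So does $\kappa_\Lambda$, because for continuous $\varphi$ the function $b^{-2}\int_0^b\theta v(1-v)^{\theta-1}\varphi(v)\d v$ is continuous on $[0,1]$, with value $\theta\varphi(0)/2$ at $0$. The approximating semigroups thus converge to $e^{tL_\Lambda}$ on polynomials. Being contractions, they converge strongly on $L^2(\Pi_\alpha)$. The limit is a strongly continuous semigroup of $\Pi_\alpha$-preserving Markov operators, and so defines a signal. Formula \eqref{eq:pred} says that, for locally constant $f$ and polynomial $G$,
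\[
\E\Big[G(X_t)\int f\,\d X_0^{\otimes n}\Big]=\E\Big[f(Y_{1:n})\sum_\nn p_{\mm,\nn}(t)\int G\,\d\Pi_{\alpha+\nn}\Big],
\]
and both sides pass to the limit.

For $\Lambda=\sigma\delta_0$, \eqref{eq:L} merges each pair of arguments at rate $\sigma$ and resamples each argument from $P_0$ at rate $\sigma\theta/2$. This is the FV generator. In general, consider
\[
\Delta(t)=\E\sum_yX_0(\{y\})X_t(\{y\})^2-\E\sum_yX_0(\{y\})^2X_t(\{y\}),
\]
which vanishes for a reversible signal. Each term is the probability that three observations coincide, so \eqref{eq:pred}, applied with a single type, gives
\[
(\theta+1)(\theta+2)\Delta(t)=2p_{1,1}(t)-2p_{2,2}(t)-\frac{\theta+2}{\theta+1}\,p_{2,1}(t).
\]
The derivative of the right-hand side at $0$ is $2q_{2,0}+\theta q_{2,1}/(\theta+1)-2q_{1,0}$. Differentiating \eqref{eq:c} in $b$ shows that
\[
2c_{2,0}(b)+\frac{\theta}{\theta+1}c_{2,1}(b)-2c_{1,0}(b)=\theta^2\int_0^bv^2(1-v)^{\theta-1}\d v.
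\]
Hence $\Delta'(0)>0$ whenever $\Lambda((0,1])>0$.
\end{proof}

Say that a conjugate signal \emph{forgets one type at a time} if the following holds for every sample size. In the expansion \eqref{eq:mix} for $(X_0,X_t)$, the expected total weight of the vectors $\nn$ that differ from $\mm$ in two or more coordinates is $o(t)$ as $t\to0$. Every $\Lambda$-signal has this property, and the converse is also true.

\begin{theorem}\label{thm:class}
A conjugate signal with marginal $\Pi_\alpha$ that forgets one type at a time is the $\Lambda$-signal for a unique $\Lambda$.
\end{theorem}

\begin{proof}
\emph{Step 1: the backward generator has the form \eqref{eq:L}.} Represent $(X_0,X_t)$ as in \eqref{eq:paint}, with $(w,\eta)$ depending on $t$. Since $\eta\le X_0$, we can write $\eta=\sum_jv_j\delta_{\zeta_j}$ with distinct $\zeta_j$. By \eqref{eq:paint}, $T_t$ preserves the polynomials of degree at most $n$ in $x(\P)$, for any finite Borel partition $\P$. On each of these spaces it is a continuous matrix semigroup, so $T_t=e^{tL}$ for some $L$.

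Let $0<P_0(A)<1$. When $T_t$ is applied to $x(A)^2$, the coefficient of $x(A)^2$ is the probability that two observations have two different ancestors. This probability is therefore $1-O(t)$, and so
\begin{equation}\label{eq:Ot}
\E\,\eta(\Y)=O(t),\qquad\E\sum_{i\ge1}w_i^2=O(t).
\end{equation}
Along some sequence $t\to0$, the measures
\[
\mu^t=\frac1t\,\E\sum_{i\ge1}w_i^2\delta_{w_i},\qquad\kappa^t=\frac1t\,\E\sum_jv_j\delta_{(v_j,\zeta_j)}
\]
then converge weakly to finite measures $\mu$ on $[0,1]$ and $\kappa$ on $[0,1]\times\Y$.

Among $n$ observations, a \emph{group} is either the set of all those that choose a given $w_i$, $i\ge1$, if there are at least two, or the set of all those that choose a given atom of $\eta$, if there is at least one. Each group lowers the multiplicity of its value. Given the sources, the ancestors have distinct values with probability at least $\varepsilon_n:=\theta^n/(\theta)_n$, and almost surely they avoid the atoms of $\eta$. On that event, two groups change two coordinates of $\mm$. By hypothesis, the probability of two or more groups is thus $o(t)$.

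A set $J$ is a group of the first kind with probability $\E\sum_{i\ge1}w_i^{|J|}(1-w_i)^{n-|J|}=t\mu^t_{n,|J|}$. It is a group of the second kind, with value in $\d y$, with probability $t\kappa^t_{n,|J|}(\d y)$. Up to $o(t)$, these are also the probabilities that $J$ is the only group. If there is no group, the observations are i.i.d.\ from $X_t$. Hence $LF=\lim(T_tF-F)/t$ is given by \eqref{eq:L}.

\emph{Step 2: stationarity.} The equations $\int LF\,\d\Pi_\alpha=0$, for locally constant $f$, amount to an identity between finite measures on $\Y^n$. Let $\lambda_n$ be the total rate in \eqref{eq:L} and $k_{n,j}=\kappa_{n,j}(\Y)$. On the set of points without ties the identity reads
\[
\varepsilon_{n-1}\sum_{i=1}^n\kappa_{n,1}(\d y_i)\prod_{j\ne i}P_0(\d y_j)=\lambda_n\varepsilon_n\prod_{j=1}^nP_0(\d y_j).
\]
Taking a marginal shows that $\kappa_{n,1}$ is a multiple of $P_0$ for all $n\ge1$. Hence $\kappa=\kappa_0\otimes P_0$ for some $\kappa_0$. Taking total masses gives $\lambda_n\varepsilon_n=nk_{n,1}\varepsilon_{n-1}$. On the set where $y_1=y_2$ is the only tie, the total masses satisfy
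\[
\mu_{n,2}\,\varepsilon_{n-1}+k_{n,2}\,\varepsilon_{n-2}+(n-2)k_{n,1}\frac{\varepsilon_{n-1}}\theta=\lambda_n\frac{\varepsilon_n}\theta .
\]
Together these give $\theta\mu_{n,2}=2k_{n,1}-(\theta+n-2)k_{n,2}$ for $n\ge2$. This is the identity
\begin{equation}\label{eq:balance}
\theta\int\varphi\,\d\mu=\int\big[(2-2v-\theta v)\varphi(v)+v(1-v)\varphi'(v)\big]\kappa_0(\d v)
\end{equation}
for $\varphi(v)=(1-v)^{n-2}$. By linearity and approximation it holds for all $\varphi\in C^1[0,1]$.

\emph{Step 3: solving \eqref{eq:balance}.} On $(0,1)$ define a measure $h$ by $\kappa_0=\theta v(1-v)^{\theta-1}h$. There \eqref{eq:balance} becomes
\[
\mu=-v^2(1-v)^\theta h'
\]
in the sense of distributions. So $h$ is a nonnegative nonincreasing function. Write $h(v)=\nu([v,1])$ almost everywhere, where $\nu$ is a measure on $(0,1]$ with $\nu(\{1\})=h(1-)$, and set
\[
\Lambda(\d b)=\mu(\{0\})\delta_0(\d b)+b^2\nu(\d b).
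\]
This measure is finite near $0$ because $\mu$ is finite, and away from $0$ because $h$ is finite.

The pair $(\mu_\Lambda,\kappa_\Lambda)$ agrees with $(\mu,\kappa_0)$ on $(0,1)$, has no mass at $1$, and satisfies $\mu_\Lambda(\{0\})=\mu(\{0\})$. It also solves \eqref{eq:balance}, by Step 2 applied to the $\Lambda$-signal. Subtracting the two identities leaves
\[
\theta\big[\mu(\{1\})+\kappa_0(\{1\})\big]\varphi(1)=2\big[\kappa_0(\{0\})-\kappa_\Lambda(\{0\})\big]\varphi(0)
\]
for all $\varphi$. Both brackets vanish, so $L=L_\Lambda$.

Finally, for the $\Lambda$-signal the rate \eqref{eq:q} of losing a given one of $n$ distinct observations is $\theta^{-1}(\theta+n-1)\int(1-v)^{n-1}\kappa_\Lambda(\d v)$. These rates determine $\kappa_\Lambda$, which determines $\Lambda$ by \eqref{eq:mukappa}.
\end{proof}

For continuous signals the hypothesis on forgetting is automatic. The following is in the spirit of the description of polynomial diffusions by Cuchiero et al.\ (2019), but here the polynomial structure is a consequence of conjugacy.

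\begin{corollary}\label{cor:cont}
Let a conjugate signal have marginal $\Pi_\alpha$. If $t\mapsto X_t(A)$ has a continuous version for one Borel set $A$ with $0<P_0(A)<1$, then the signal is the FV process run at some speed $\sigma\ge0$.
\end{corollary}

\begin{proof}
The start of Step 1, up to \eqref{eq:Ot}, uses only conjugacy. Put $U_t=X_{-t}(A)$. For polynomials $F$ in $u=x(A)$, the process $F(U_t)-\int_0^tLF(U_r)\d r$ is a martingale. Taking $F=u$ and $F=u^2$ shows that $U$ is a continuous semimartingale whose drift and quadratic variation have bounded densities. The Burkholder--Davis--Gundy inequality gives $\E[(X_0(A)-X_t(A))^4]=O(t^2)$.

Given $X_t(A)=u$, this fourth moment equals
\[
\E\Big[\Big(\sum_{i\ge1}w_i(\chi_i-u)+\eta(A)-u\,\eta(\Y)\Big)^4\Big],
\]
where the $\chi_i$ are i.i.d.\ Bernoulli$(u)$. It is a nonnegative polynomial on $[0,1]$ of degree at most four, whose integral against a fixed beta law is $O(t^2)$. By equivalence of norms it is $O(t^2)$ uniformly in $u$. The values $u=0$ and $u=1$ give $\E[\eta(\Y)^4]=O(t^2)$, whence $\E[\eta(\Y)^2]=O(t^{4/3})$ by \eqref{eq:Ot} and H\"older's inequality. The value $u=1/2$ and Jensen's inequality give $\E[(\sum_{i\ge1}w_i^2)^2]=O(t^2)$.

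Changing two coordinates requires two groups. For a fixed sample size this has probability at most a constant times $\E[(\eta(\Y)+\sum_{i\ge1}w_i^2)^2]=o(t)$, so Theorem \ref{thm:class} applies. Moreover $\int v\,\d\kappa^t\le t^{-1}\E[\eta(\Y)^2]\to0$. Thus $\kappa_\Lambda$ is carried by $\{0\}$, and $\Lambda=\sigma\delta_0$.
\end{proof}

The resulting recursion is recorded in the next proposition. A batch of observations is processed one value at a time.

\begin{proposition}\label{prop:algD}
For the $\Lambda$-signal every filtering distribution is a finite mixture $\sum_\mm \omega_\mm\Pi_{\alpha+\mm}$, starting from $\Pi_\alpha$. Prediction over a time $t$ gives $\nn$ the weight $\sum_\mm\omega_\mm p_{\mm,\nn}(t)$. Observing a previously seen value $y_i^*$ gives $\mm+\ee_i$ a weight proportional to $\omega_\mm m_i/(\theta+|\mm|)$. Observing a new value gives $(\mm,1)$ a weight proportional to $\omega_\mm\theta/(\theta+|\mm|)$.
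\end{proposition}

\begin{proof}
The update is Bayes' formula with the P\'olya urn predictive law. The prediction follows from \eqref{eq:pred} by linearity and the Markov property. New values have law $P_0$ under every component, so the null sets excluded in \eqref{eq:pred} are almost surely avoided.
\end{proof}

\section{Filtering gamma signals}

\subsection{The static model: gamma random measures}

Throughout this section $f$ and $g$ are nonnegative simple functions. We use two properties of $Z\sim\Gamma^\beta_\alpha$.
\begin{itemize}
\item \emph{Conjugacy}: $\L(Z\mid N^s)=\Gamma^{\beta+s}_{\alpha+N^s}$ (Lo, 1982). Note that the rate grows by the exposure $s$, whatever the number of points.
\item \emph{Independence}: restrictions to disjoint sets are independent, and
\[
\E\, e^{-Z(f)}=\exp\Big\{-\int\log(1+f/\beta)\,\d\alpha\Big\}.
\]
\end{itemize}
By a \emph{Laplace exponent} we mean a function $cs+\int_{(0,\infty)}(1-e^{-sv})\ell(\d v)$ of $s\ge0$, with $c\ge0$ and $\int(1\wedge v)\ell(\d v)<\infty$. These are the negative logarithms of the Laplace transforms of infinitely divisible laws on $[0,\infty)$.

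\subsection{The signal: reversed branching processes}\label{sec:gsignal}

Let $\sigma\ge0$, and let $\nu$ be a measure on $(0,\infty]$ with $\int(1\wedge b^2)\nu(\d b)<\infty$. Define the Laplace exponent
\begin{equation}\label{eq:Phi}
\Phi(s)=\frac\sigma2s+\int_0^\infty(1-e^{-sv})\,e^{-\beta v}\,\nu((v,\infty])\,\d v,
\end{equation}
and let $S_t=S_t(s)$ solve
\begin{equation}\label{eq:ode}
\frac{\d S_t}{\d t}=-(\beta+S_t)\,\Phi(S_t),\qquad S_0=s.
\end{equation}
By Fubini's theorem, $\Psi(s):=(\beta+s)\Phi(s)$ equals
\[
\frac\sigma2s(\beta+s)+\int_{(0,\infty]}\Big[\frac{1-e^{-\beta b}}\beta\,s-e^{-\beta b}(1-e^{-sb})\Big]\nu(\d b).
\]
This is a branching mechanism with $\Psi(0)=0$ and finite $\Psi'(0)$. By Lemma \ref{lem:KW}, both $S_t$ and
\[
I_t(s):=\int_0^t\Phi(S_r(s))\,\d r=\log\frac{\beta+s}{\beta+S_t(s)}
\]
are Laplace exponents. The last equality follows from \eqref{eq:ode}.

For every finite measure $z$ there is therefore a completely random measure with Laplace functional $\exp\{-z(S_t\circ f)-\alpha(I_t\circ f)\}$. These kernels form a semigroup, because $S_{t+r}=S_r\circ S_t$ and $I_{t+r}=I_t+I_r\circ S_t$. They preserve $\Gamma^\beta_\alpha$, by the formula for $I_t$. We call the \emph{time reversal} of the associated stationary process the $(\sigma,\nu)$-signal. It is characterised by
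\begin{equation}\label{eq:joint}
\E\, e^{-Z_0(f)-Z_t(g)}=\exp\Big\{-\int\log\Big[\Big(1+\frac f\beta\Big)\Big(1+\frac g{\beta+S_t\circ f}\Big)\Big]\d\alpha\Big\},
\end{equation}
which also shows continuity in probability. For $\nu=0$ it is the DW process run at speed $\sigma$, and for $\sigma=1$ equation \eqref{eq:ode} is then the logistic equation of PRS.

\subsection{Filtering reversed branching processes}

The following theorem gives the classification and the prediction step together. Here $[x^m]$ extracts a Taylor coefficient at $0$.

\begin{theorem}\label{thm:gamma}
A signal with marginal $\Gamma^\beta_\alpha$ is conjugate if and only if it is a $(\sigma,\nu)$-signal. The pair $(\sigma,\nu)$ is unique, and the signal is reversible if and only if $\nu=0$. For $s>0$,
\begin{equation}\label{eq:gpred}
\psi_t\big(\Gamma^{\beta+s}_{\alpha+\mm}\big)=\sum_{\oo\le\nn\le\mm}\Big(\prod_i\tilde p_{m_i,n_i}\Big)\Gamma^{\beta+S_t(s)}_{\alpha+\nn},
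\end{equation}
where $\tilde p_{m,0}=1-\sum_{n=1}^m\tilde p_{m,n}$ and, for $1\le n\le m$,
\begin{equation}\label{eq:H}
\tilde p_{m,n}=\frac mn\,[x^m]H(x)^n,\qquad H(x)=\frac{S_t(s)-S_t\big(s-(\beta+s)x\big)}{\beta+S_t(s)}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: conjugacy implies \eqref{eq:joint}.} Let $S_t(s)$ be the number in the definition of conjugacy for $(Z_0,Z_t)$. Fix $s>0$ and a Borel set $A$. On the event $N^s(A)=0$, under every component of $\L(Z_t\mid N^s)$, the restriction $Z_t|_A$ has law $\Gamma^{\beta+S_t(s)}_{\alpha|_A}$ and is independent of $Z_t|_{A^c}$.

Let $f=s$ on $A$ and $0\le f\le s$ elsewhere. The product $\prod_{y\in N^s}(1-f(y)/s)$, taken with multiplicities, vanishes unless $N^s(A)=0$. Its conditional mean given $(Z_0,Z_t)$ is $e^{-Z_0(f)}$. Therefore
\begin{equation}\label{eq:peel}
\E\,e^{-Z_0(f)-Z_t(g)}=\exp\Big\{-\int_A\log\Big(1+\frac g{\beta+S_t(s)}\Big)\d\alpha\Big\}\;\E\,e^{-Z_0(f)-Z_t(g1_{A^c})}.
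\end{equation}
Both sides are real analytic in the finitely many positive values that $f$ takes on $A^c$. So \eqref{eq:peel} holds for every simple $f>0$ that equals $s$ on $A$. Applying it in turn to each level set of $f$ proves \eqref{eq:joint} for $f>0$. Taking $f$ and $g$ constant shows that $S_t(s)$ is continuous in $(t,s)$, with $S_t(0+)=0$ and $S_0(s)=s$. With $S_t(0)=0$, \eqref{eq:joint} extends to $f\ge0$.

\emph{Step 2: identification of $S_t$.} Put $I_t(s)=\log[(\beta+s)/(\beta+S_t(s))]$. By uniqueness of Laplace functionals, \eqref{eq:joint} is equivalent to
\begin{equation}\label{eq:branch}
\E\big[e^{-Z_0(f)}\mid Z_t\big]=\exp\{-Z_t(S_t\circ f)-\alpha(I_t\circ f)\}.
\end{equation}
Take $f=s1_A$. As $\alpha$ is nonatomic, $a=\alpha(A)$ can be any number in $(0,\theta]$. Thus $s\mapsto\exp\{-uS_t(s)-aI_t(s)\}$ is the Laplace transform of a probability on $[0,\infty)$ for each such $a$ and almost every $u>0$. By limits and products, this holds for all $u,a\ge0$. Hence $S_t$ and $I_t$ are Laplace exponents.

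The Markov property of the time reversal and \eqref{eq:branch} give $S_{t+r}=S_r\circ S_t$, and so $I_{t+r}=I_t+I_r\circ S_t$. Lemma \ref{lem:KW} provides a branching mechanism $\Psi$ and a Laplace exponent $\Phi(s)=\sigma s/2+\int(1-e^{-sv})\ell(\d v)$. Differentiating the definition of $I_t$ at $t=0$ gives $\Psi(s)=(\beta+s)\Phi(s)$. It follows that
\[
\Psi''(s)=\sigma+\int e^{-sv}(2v-\beta v^2-sv^2)\,\ell(\d v).
\]
This is the Laplace transform of the distribution $\sigma\delta_0+(2v-\beta v^2)\ell-(v^2\ell)'$, whose restriction to $(0,\infty)$ is $-v^2e^{-\beta v}(e^{\beta v}\ell)'$. But the second derivative of a branching mechanism is the Laplace transform of a nonnegative measure. Hence $e^{\beta v}\ell$ has a nonincreasing density, which we write as $\nu((v,\infty])$. The integrability condition on $\ell$ becomes $\int(1\wedge b^2)\nu(\d b)<\infty$. This proves \eqref{eq:Phi} and \eqref{eq:ode}. The signal determines $\Phi$, and so determines $(\sigma,\nu)$.

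\emph{Step 3: the $(\sigma,\nu)$-signal satisfies \eqref{eq:gpred}, and so is conjugate.} Let
\[
\phi(s,r)=\log\Big[\Big(1+\frac s\beta\Big)\Big(1+\frac r{\beta+S_t(s)}\Big)\Big].
\]
By \eqref{eq:joint}, $e^{-a\phi}$ is a bivariate Laplace transform for all small $a>0$, so the corresponding law is infinitely divisible. Its gamma marginals have no drift. Thus $\phi(s,r)=\int(1-e^{-sz-rz'})\rho(\d z,\d z')$ for a L\'evy measure $\rho$. We can then realise $(Z_0,Z_t)$ as $\sum_j(z_j,z_j')\delta_{y_j}$, where the points $(z_j,z_j',y_j)$ form a Poisson process with intensity $\rho\otimes\alpha$.

The data $N^s$ arise by marking each point with a Poisson$(sz_j)$ count. By the marking theorem, the points with count zero are independent of $N^s$ and of the other points, and have intensity $e^{-sz}\rho\otimes\alpha$. Their contribution to $Z_t$ has exponent $\phi(s,r)-\phi(s,0)$, so its law is $\Gamma^{\beta+S_t(s)}_\alpha$. Given $N^s$, the remaining points are independent, and one with count $m\ge1$ has masses with law proportional to $z^me^{-sz}\rho$. The normalising constant is $(m-1)!/(\beta+s)^m$.

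Let $G_m(r)$ be the Laplace transform of $z'$ under this law, and put $u=(\beta+S_t(s))/(\beta+S_t(s)+r)$. For small $x>0$,
\begin{align*}
\sum_{m\ge1}\frac{x^m}mG_m(r)&=\int\big(e^{(\beta+s)xz}-1\big)e^{-sz-rz'}\d\rho=\phi(s,r)-\phi\big(s-(\beta+s)x,r\big)\\
&=-\log(1-x)+\log(1-H(x))-\log(1-uH(x)).
\end{align*}
Since $H(0)=0$, comparison of coefficients gives $G_m(r)=\sum_{n=0}^m\tilde p_{m,n}u^n$. The weights with $n\ge1$ are nonnegative, because $S_t$ is a Laplace exponent and so $H$ has nonnegative coefficients. Also $\tilde p_{m,0}=G_m(\infty)\ge0$. Finally, $u^n$ is the Laplace transform of the gamma law with shape $n$ and rate $\beta+S_t(s)$. This proves \eqref{eq:gpred}.

\emph{Step 4: reversibility.} If the signal is reversible, $e^{\phi(s,r)}$ is symmetric. Being affine in $r$, it is then affine in $s$, and so is $(\beta+s)/(\beta+S_t(s))$. The derivative of this ratio at $t=0$ is $\Phi(s)$, so $\Phi$ is linear and $\nu=0$. Conversely, if $\nu=0$, solving \eqref{eq:ode} gives
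\[
e^{\phi(s,r)}=1+\frac{s+r}\beta+\big(1-e^{-\sigma\beta t/2}\big)\frac{sr}{\beta^2},
\]
which is symmetric.
\end{proof}

Two cases have closed forms. If $\sigma=0$ and $\nu=\delta_\infty$, then $S_t(s)=se^{-t/\beta}$ and $H(x)=px$, with $p=e^{-t/\beta}(\beta+s)/(\beta+S_t(s))$. A type of multiplicity $m$ is kept whole with probability $p^m$ and is otherwise forgotten. This signal is the time reversal of the gamma Ornstein--Uhlenbeck measure that underlies the model of Griffin (2011). Next, for $0<\tau\le1$, the function $\Phi(s)=(\beta+s)^\tau-\beta^\tau$ has the form \eqref{eq:Phi}, and
\[
(\beta+S_t(s))^{-\tau}=\beta^{-\tau}+e^{-\tau\beta^\tau t}\big[(\beta+s)^{-\tau}-\beta^{-\tau}\big].
\]
The case $\tau=1$ is the DW process.

The recursion for gamma signals can be run separately for each observed type.

\begin{proposition}
For the $(\sigma,\nu)$-signal every filtering distribution has the form $\sum_\mm\big(\prod_i\omega_i(m_i)\big)\Gamma^{\beta+s}_{\alpha+\mm}$, with finitely supported probability vectors $\omega_i$. Prediction replaces $s$ by $S_t(s)$ and $\omega_i(n)$ by $\sum_m\omega_i(m)\tilde p_{m,n}$. Observing a Poisson process with exposure $c$ and $k_i$ points at $y_i^*$ replaces $s$ by $s+c$, and gives $m+k_i$ a weight proportional to
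\[
\omega_i(m)\,(m)_{k_i}\Big(\frac{\beta+s}{\beta+s+c}\Big)^m.
\]
New values enter with their observed multiplicities.
\end{proposition}

\begin{proof}
Prediction follows from \eqref{eq:gpred}, as in Proposition \ref{prop:algD}. Under $\Gamma^{\beta+s}_{\alpha+\mm}$ the counts at the $y_i^*$ are independent negative binomial variables, and the other points are independent of them, with a law not depending on $\mm$. Bayes' formula gives the update.
\end{proof}

\section{Interpretations and concluding remarks}

PRS interpret their prediction operators as a gradual loss of past observations. Theorems \ref{thm:char} and \ref{thm:gamma} show that a conjugate prediction can act in no other way. Although the definition allows arbitrary masses at the observed values, the only parameters that occur are those of subsamples. The observations retained correspond to ancestors in a genealogy that runs towards the future. For a reversible signal this genealogy has the same law as the ordinary one, which is why forward projections suffice for the FV and DW processes.

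The culling signals describe populations in which abundant types are the most exposed to sudden losses, and a type can disappear in a single event. They have the same marginals as the FV process, and their filters use the same mixture components. The measure $\Lambda$ governs whether the evidence for a type fades one observation at a time or collapses at once. Read backward in time, they are populations whose genealogy has multiple mergers, governed by $(1-b)^\theta\Lambda(\d b)$, and which still obey Ewens' formula exactly, thanks to the immigration in \eqref{eq:mukappa}.

The gamma classification is complete for the notion of conjugacy of Section \ref{sec:frame}, in which the components share one rate that does not depend on the data. In the Dirichlet case there are conjugate signals that forget several types simultaneously, for instance subordinated FV processes. Theorem \ref{thm:char} characterises their transitions, but we have not parametrised their generators. All the necessity results use that $P_0$ is nonatomic, and we make no such claim for finitely many types.

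\section*{Appendix}

The first lemma supplies the regular kernel used in the proof of Theorem \ref{thm:char}.

\begin{applemma}\label{lem:ext}
Let $\Y=\{0,1\}^{\mathbb N}$ as in Section \ref{sec:not}, and assume (c) of Theorem \ref{thm:char}. Then $\L(X\mid X'=x)$ has a version $R(x,\cdot)$ that is weakly continuous on the set of all probability measures and satisfies (R1) and (R2).
\end{applemma}

\begin{proof}
Fix a clopen partition $\P=(A_1,\dots,A_K)$ and a monomial $F$ of degree $n$ in $X(\P)$. We first show that $g(u)=\E[F\mid X'(\P)=u]$ agrees almost everywhere with a polynomial of degree at most $n$. Recall that on any clopen partition the law of the masses of $X'$ is equivalent to Lebesgue measure on the simplex.

Choose any $n+1$ pairs of indices $(a_j,b_j)$, and nonempty clopen sets $D_j\subset A_{a_j}$ and $E_j\subset A_{b_j}$, all $2n+2$ of them disjoint. Let $\P'$ be the partition generated by $\P$ and these sets, and let $\P_j'$ be obtained from $\P'$ by merging $D_j$ with $E_j$. Expand $F$ into monomials of degree $n$ in $X(\P')$. Each of them involves at most $n$ cells, so it is a function of $X(\P_j')$ for some $j$. By (c), its conditional mean given $X'$ is a function of $X'(\P_j')$.

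Let $c$ be the coarsening map from the open simplex of $\P'$ onto that of $\P$. We have shown that $g\circ c=\sum_{j=1}^{n+1}g_j$ almost everywhere, where $g_j$ is bounded and $(\partial_{D_j}-\partial_{E_j})g_j=0$ in the sense of distributions. Hence
\[
\prod_{j=1}^{n+1}(\partial_{D_j}-\partial_{E_j})(g\circ c)=0.
\]
Since $c$ is affine and onto, this gives $\prod_j(\partial_{a_j}-\partial_{b_j})g=0$. All derivatives of $g$ of order $n+1$ along the simplex therefore vanish, which proves the claim.

For almost every $u$, all moments of $\L(X(\P)\mid X'(\P)=u)$ are thus given by polynomials. Laws on a simplex form a compact set and are determined by their moments. So this kernel has a weakly continuous version on the closed simplex. By (c) these versions are consistent under coarsening for almost every $u$, and by continuity for every $u$. Evaluated at $x(\P)$, they define a random finitely additive probability on the countable algebra of clopen sets. As $\Y$ is compact, this is a random probability measure. Its law $R(x,\cdot)$ is continuous in $x$, and by (c) it is a version of $\L(X\mid X'=x)$.

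For (R1), let $A\supset D$ be clopen. Then $x(\P)=\tilde x(\P)$ for every clopen partition having $A$ as a cell, so $X|_{A^c}$ has the same law under both kernels. Now let $A$ decrease to $D$.

For (R2), let $A$ be clopen with $0<p=P_0(A)<1$. The mean of $X(A)$ under $R(x,\cdot)$ is $g(x(A))$, with $g:[0,1]\to[0,1]$ affine. Averaging over $x\sim\Pi_\alpha$ gives $g(p)=p$, so $g(0)\le p/(1-p)$. Therefore $g(x(A))\le p/(1-p)+x(A)$. Letting $A$ decrease to $\{z\}$ shows that the mean of $X(\{z\})$ is at most $x(\{z\})$.
\end{proof}

The second lemma recalls the part of Theorem 1.1 of Kawazu and Watanabe (1971) that we use, together with the standard condition for conservativeness. A \emph{branching mechanism} is a function
\[
\Psi(s)=-c_0+c_1s+c_2s^2+\int_{(0,\infty)}\Big(e^{-sb}-1+\frac{sb}{1+b^2}\Big)M(\d b),
\]
with $c_0,c_2\ge0$, $c_1\in\mathbb R$ and $\int(1\wedge b^2)M(\d b)<\infty$.

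\begin{applemma}\label{lem:KW}
Let $S_t$ and $I_t$, $t\ge0$, be Laplace exponents, pointwise continuous in $t$, with $S_0(s)=s$, $S_{t+r}=S_r\circ S_t$ and $I_{t+r}=I_t+I_r\circ S_t$. Then there are a branching mechanism $\Psi$ and a Laplace exponent $\Phi$ such that, for $s>0$,
\[
\partial_tS_t(s)=-\Psi(S_t(s)),\qquad I_t(s)=\int_0^t\Phi(S_r(s))\,\d r.
\]
Conversely, if $\Psi$ is a branching mechanism with $\Psi(0)=0$ and finite $\Psi'(0+)$, and $\Phi$ is a Laplace exponent, these equations define such a family.
\end{applemma}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Antoniak, C.E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. \emph{Ann. Statist.} 2.

Ascolani, F., Lijoi, A. and Ruggiero, M. (2021). Predictive inference with Fleming--Viot-driven dependent Dirichlet processes. \emph{Bayesian Anal.} 16.

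Ascolani, F., Lijoi, A. and Ruggiero, M. (2023). Smoothing distributions for conditional Fleming--Viot and Dawson--Watanabe diffusions. \emph{Bernoulli} 29.

Bertoin, J. and Le Gall, J.-F. (2003). Stochastic flows associated to coalescent processes. \emph{Probab. Theory Related Fields} 126.

Caron, F., Davy, M. and Doucet, A. (2007). Generalized P\'olya urn for time-varying Dirichlet process mixtures. \emph{Proc. 23rd Conference on Uncertainty in Artificial Intelligence}.

Cuchiero, C., Larsson, M. and Svaluto-Ferro, S. (2019). Probability measure-valued polynomial diffusions. \emph{Electron. J. Probab.} 24.

Dalla Pria, M., Ruggiero, M. and Span\`o, D. (2025). Exact inference via quasi-conjugacy in two-parameter Poisson--Dirichlet hidden Markov models. arXiv:2512.22098.

Feigin, P.D. and Tweedie, R.L. (1989). Linear functionals and Markov chains associated with Dirichlet processes. \emph{Math. Proc. Cambridge Philos. Soc.} 105.

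Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1.

Foucart, C. (2011). Distinguished exchangeable coalescents and generalized Fleming--Viot processes with immigration. \emph{Adv. Appl. Probab.} 43.

Griffin, J.E. (2011). The Ornstein--Uhlenbeck Dirichlet process and other time-varying processes for Bayesian nonparametric inference. \emph{J. Statist. Plann. Inference} 141.

Griffiths, R.C. and Span\`o, D. (2013). Orthogonal polynomial kernels and canonical correlations for Dirichlet measures. \emph{Bernoulli} 19.

Handa, K. (2012). The sector constants of continuous state branching processes with immigration. \emph{J. Funct. Anal.} 262.

Judd, N.A. and Span\`o, D. (2026). Subordinated Wright--Fisher priors. arXiv:2604.11363.

Kallenberg, O. (1973). Canonical representations and convergence criteria for processes with interchangeable increments. \emph{Z. Wahrsch. Verw. Gebiete} 27.

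Kawazu, K. and Watanabe, S. (1971). Branching processes with immigration and related limit theorems. \emph{Theory Probab. Appl.} 16.

Kechris, A.S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

Keller-Ressel, M. and Mijatovi\'c, A. (2012). On the limit distributions of continuous-state branching processes with immigration. \emph{Stochastic Process. Appl.} 122.

Kingman, J.F.C. (1978). The representation of partition structures. \emph{J. London Math. Soc.} 18.

Kon Kam King, G., Papaspiliopoulos, O. and Ruggiero, M. (2021). Exact inference for a class of hidden Markov models on general state spaces. \emph{Electron. J. Stat.} 15.

Kon Kam King, G., Pandolfi, A., Piretto, M. and Ruggiero, M. (2024). Approximate filtering via discrete dual processes. \emph{Stochastic Process. Appl.} 168.

Lo, A.Y. (1982). Bayesian nonparametric statistical inference for Poisson point processes. \emph{Z. Wahrsch. Verw. Gebiete} 59.

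Papaspiliopoulos, O. and Ruggiero, M. (2014). Optimal filtering and the dual process. \emph{Bernoulli} 20.

Papaspiliopoulos, O., Ruggiero, M. and Span\`o, D. (2014). Filtering hidden Markov measures. arXiv:1411.4944.

Papaspiliopoulos, O., Ruggiero, M. and Span\`o, D. (2016). Conjugacy properties of time-evolving Dirichlet and gamma random measures. \emph{Electron. J. Stat.} 10.

Pitman, J. (1999). Coalescents with multiple collisions. \emph{Ann. Probab.} 27.

Sagitov, S. (1999). The general coalescent with asynchronous mergers of ancestral lines. \emph{J. Appl. Probab.} 36.

Span\`o, D. and Lijoi, A. (2016). Canonical correlations for dependent gamma processes. arXiv:1601.06079.

\endgroup
\end{document}
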